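# A Short Proof of the Jiménez–Novo Alternative Theorems and Multiplier Rules

Claude

*Autonomous unpublished manuscript*

We give a short proof of the generalized Motzkin theorem of Jiménez and Novo. This theorem concerns finitely many sublinear inequalities and linear equations on a convex subset of $\mathbb{R}^n$ containing the origin, under a closedness or a relative interior hypothesis. The case with closedness follows from a point of least norm. The other cases are reduced to it by replacing each equation with a strict inequality of suitable sign. The same argument proves their characterizations of regular systems and, under their constraint qualifications, their multiplier rules for multiobjective programs with convex directional derivatives and a convex tangent cone. No hypothesis is added to the original statements.

*Keywords:* Alternative theorems, sublinear functions, multiobjective programming, Lagrange multipliers

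*2020 Mathematics Subject Classification:* 90C29, 90C46

## 1. Introduction

An alternative theorem certifies, by means of multipliers, that a system has no solution. Applied to the directional derivatives of a program at a minimum, it gives conditions of Fritz John or Kuhn–Tucker type.

The linear theorems of Gordan and Motzkin can be found in Mangasarian [7]. Extensions to sublinear functions are due, among others, to Zălinescu [12], Glover [3] and Ishizuka and Shimizu [4], and regular linear systems with a convex set constraint were characterized by Robinson [10]. For linear systems on cones, see also the recent approaches through barrier functions [8] and Fenchel–Rockafellar duality [9].

Jiménez and Novo [5] treated the system
$$f(v)<0,\quad g(v)\le 0,\quad h(v)=0,\quad v\in Q,$$
with $f$ and $g$ sublinear, $h$ linear and $Q\ni 0$ convex. Their main alternative theorem [5, Theorems 3.12 and 3.13] states that, under a Slater condition or a closedness condition, either this system is solvable or there is a multiplier whose part corresponding to $f$ is not zero. They also characterize regular systems [5, Theorem 3.9] and deduce optimality conditions [5, Theorems 4.1 and 4.5]. We prove all these results.

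The proofs in [5] treat the closed case by strong separation. The rest depends on a lemma comparing eight conditions on $h$ and $Q$, on proper separation and supporting hyperplanes, on the calculus of relative interiors, on the sum rule for subdifferentials, and on Rockafellar's theorem on mixed convex systems [11, Theorem 21.2]. The shortest other route known to us separates the origin from the image set of the system, which need not be closed, and then applies the sum rule.

We show that the closed case suffices. If linear functions have no common zero in a convex set, then they omit some strict sign pattern on that set. Thus the equations of an unsolvable system can be replaced by strict inequalities, and for strict inequalities the closedness hypothesis costs nothing. None of the tools listed above for the remaining cases is needed, and no limit of multipliers is taken.

The ingredients are not new. The least norm argument is classical; see [1, 6] for its use in Farkas' lemma and [2] for the related descent directions in multiobjective optimization. In the closed case it is the argument of [5, Theorem 3.13] with the separating vector made explicit. The fact about sign patterns is folklore, and its proof is a step of Fourier–Motzkin type. Discarding redundant equations and testing multipliers at a Slater point are standard. Our contribution is the reduction of all the other cases to the closed one by a choice of signs, which we have not found in the literature.

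Section 2 fixes the notation. Section 3 contains the alternative theorems, and Section 4 the optimality conditions.

## 2. Notations

Inequalities between vectors, strict or not, are understood componentwise. For a nonempty set $X\subset\mathbb{R}^n$ we write $\operatorname{cl}X$, $\operatorname{int}X$, $\operatorname{ri}X$, $\operatorname{co}X$, $\operatorname{aff}X$ and $\operatorname{lin}X$ with their usual meanings, and
$$\operatorname{cone}X=\{tx:\ t\ge0,\ x\in X\},\qquad X^*=\{d:\ \langle d,x\rangle\le0\ \ \forall x\in X\}.$$
The cone and the subspace generated by the empty set are $\{0\}$. If $Q$ is convex and $0\in Q$, its normal cone at $0$ is $N(Q,0)=Q^*$. A function $\varphi:\mathbb{R}^n\to\mathbb{R}$ is sublinear if it is convex and positively homogeneous, and then
$$\partial\varphi(0)=\{a:\ \langle a,u\rangle\le\varphi(u)\ \ \forall u\in\mathbb{R}^n\}.$$

**Definition 2.1.** Let $x_0\in X\subset\mathbb{R}^n$.

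(a) The tangent cone $T(X,x_0)$ consists of the limits of sequences $t_q(x_q-x_0)$ with $t_q>0$, $x_q\in X$ and $x_q\to x_0$. It is a closed cone. The normal cone is $N(X,x_0)=T(X,x_0)^*$.

(b) $Z_s(X,x_0)$ consists of the vectors $v$ such that $x_0+t_qv\in X$ for some sequence $t_q\to0^+$.

**Definition 2.2.** The Dini and Hadamard derivatives of a function $f$ at $x_0$ are
$$Df(x_0,v)=\lim_{t\to0^+}\frac{f(x_0+tv)-f(x_0)}{t},\qquad df(x_0,v)=\lim_{(t,u)\to(0^+,v)}\frac{f(x_0+tu)-f(x_0)}{t}.$$
We call $f$ Dini (Hadamard) differentiable at $x_0$ if the first (second) limit exists and is finite for all $v$. When $df$ exists it equals $Df$. If $f$ is real valued and $Df(x_0,\cdot)$ is convex, then $Df(x_0,\cdot)$ is sublinear, and $\partial_Df(x_0)$ denotes its subdifferential at $0$.

We quote two basic facts about convexity. A finite convex function on $\mathbb{R}^n$ is continuous [11, Corollary 10.1.1]. The relative interior of a convex set is convex and dense in that set [11, Theorems 6.2 and 6.3]; this is needed only for condition (c) of Theorem 3.9.

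We also use the following observation, for $X$ convex:

$(*)$ *A linear function $\ell$ that is nonnegative on $X$ and vanishes at some $w\in\operatorname{ri}X$ vanishes on $X$.*

Indeed, if $u\in X$, then $w-t(u-w)\in X$ for small $t>0$, and $\ell$ takes the value $-t\ell(u)$ there.

## 3. Alternative Theorems

We begin with the two lemmas on which everything rests.

**Lemma 3.1.** *Let $W\subset\mathbb{R}^n$ be convex and let $h_1,\dots,h_r$ be affine functions. Suppose that for each $s\in\{-1,1\}^r$ there is $v\in W$ with $s_kh_k(v)<0$ for all $k$. Then $h_1,\dots,h_r$ have a common zero in $W$.*

**Proof.** We use induction on $r$. For $r=0$, both the hypothesis and the conclusion say that $W\neq\emptyset$.

Let $r\ge1$ and fix $s_1,\dots,s_{r-1}$. The two choices of $s_r$ give two points of $W$ that satisfy the first $r-1$ inequalities and at which $h_r$ has opposite signs. The segment joining them contains a zero of $h_r$, which also satisfies these inequalities. So the induction hypothesis applies to $h_1,\dots,h_{r-1}$ on the convex set $\{v\in W:\ h_r(v)=0\}$. □

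**Lemma 3.2.** *Let $A\subset\mathbb{R}^n$ be nonempty, compact and convex, and let $E\ni0$ be a closed convex cone. If $0\notin A+E$, there is $v\in E^*$ with $\langle a,v\rangle<0$ for all $a\in A$.*

**Proof.** The set $A+E$ is closed and convex, so it has a point $z\ne0$ of least norm. For $x\in A+E$ and $0<t\le1$ we have $\|z+t(x-z)\|^2\ge\|z\|^2$, whence $\langle z,x-z\rangle\ge0$. Put $v=-z$. Taking $x=z+e$ with $e\in E$ gives $\langle e,v\rangle\le0$. Taking $x=a\in A$ gives $\langle a,v\rangle\le-\|z\|^2<0$. □

The next two facts are well known. We derive them to show that they require no further separation argument.

**Corollary 3.3.**

(i) *If $Q$ is nonempty and convex, then $Q^{**}\subset\operatorname{cl}\operatorname{cone}Q$.*

(ii) *If $\varphi:\mathbb{R}^n\to\mathbb{R}$ is sublinear, then $\partial\varphi(0)$ is nonempty, compact and convex, and $\varphi(u)=\operatorname{Max}\{\langle a,u\rangle:\ a\in\partial\varphi(0)\}$ for all $u$.*

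**Proof.** (i) If $u\notin E=\operatorname{cl}\operatorname{cone}Q$, Lemma 3.2 with $A=\{-u\}$ gives $v\in Q^*$ with $\langle u,v\rangle>0$.

(ii) The set $\partial\varphi(0)$ is closed and convex. It is bounded, as one sees by testing its definition on the coordinate vectors and their negatives.

Let $\alpha<\varphi(u)$. The epigraph of $\varphi$ is a closed convex cone that does not contain $(u,\alpha)$. By (i), its polar contains some $(a,\beta)$ with $\langle a,u\rangle+\beta\alpha>0$. Since $\langle a,u\rangle+\beta\varphi(u)\le0$, we have $\beta<0$, and we may scale so that $\beta=-1$. Then $a\in\partial\varphi(0)$ and $\langle a,u\rangle>\alpha$. As $\alpha<\varphi(u)$ was arbitrary, the formula follows. □

For the rest of this section the data are as follows:

- $f=(f_1,\dots,f_p)$ and $g=(g_1,\dots,g_m)$ have sublinear components from $\mathbb{R}^n$ to $\mathbb{R}$, with $p\ge1$ and $m\ge0$;
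- $h=(h_1,\dots,h_r)$, where $h_k=\langle c_k,\cdot\rangle$ and $r\ge0$;
- $Q\subset\mathbb{R}^n$ is convex and $0\in Q$.

We study the system
$$f(v)<0,\quad g(v)\le0,\quad h(v)=0.\tag{1}$$
A *multiplier* is a triple $(\lambda,\mu,\nu)\in\mathbb{R}^p_+\times\mathbb{R}^m_+\times\mathbb{R}^r$ such that
$$0\in\sum_{i=1}^p\lambda_i\partial f_i(0)+\sum_{j=1}^m\mu_j\partial g_j(0)+\sum_{k=1}^r\nu_kc_k+N(Q,0).\tag{2}$$
Put
$$B=\operatorname{co}\Big(\bigcup_i\partial f_i(0)\Big),\qquad D=\operatorname{cone}\operatorname{co}\Big(\bigcup_j\partial g_j(0)\Big)+\operatorname{lin}\{c_1,\dots,c_r\}+N(Q,0).$$

The subdifferentials are nonempty, compact and convex. Hence $B$ is the compact set of all sums $\sum\lambda_ia_i$ with $a_i\in\partial f_i(0)$, $\lambda\ge0$ and $\sum\lambda_i=1$. Likewise, the convex cone $D$ consists of all sums $\sum\mu_jb_j+\sum\nu_kc_k+d$ with $\mu\ge0$, $b_j\in\partial g_j(0)$ and $d\in Q^*$. Dividing (2) by $\sum\lambda_i$, we see that
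$$\text{there is a multiplier with }\lambda\ne0\iff0\in B+D.\tag{3}$$

**Lemma 3.4.** *For $(\lambda,\mu)\ge0$, condition (2) is equivalent to*
$$L(u):=\langle\lambda,f(u)\rangle+\langle\mu,g(u)\rangle+\langle\nu,h(u)\rangle\ge0\quad\forall u\in Q.\tag{4}$$

**Proof.** Write (2) as $0\in A+Q^*$, where $A$ is the compact convex set given by the three sums. By Corollary 3.3(ii), $L(u)=\operatorname{Max}_{a\in A}\langle a,u\rangle$. If (2) holds, then $-a\in Q^*$ for some $a\in A$, and (4) follows.

If (2) fails, Lemma 3.2 gives $v\in Q^{**}\subset\operatorname{cl}\operatorname{cone}Q$ with $L(v)<0$. Since $L$ is continuous and positively homogeneous, it is negative somewhere on $Q$. □

**Proposition 3.5.**

(i) *If $D$ is closed and (1) has no solution in $\operatorname{cl}\operatorname{cone}Q$, there is a multiplier with $\lambda\ne0$.*

(ii) *If, for some $s\in\{-1,1\}^r$, the system*
$$f(v)<0,\quad g(v)<0,\quad s_kh_k(v)<0\ \ (k=1,\dots,r)\tag{5}$$
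*has no solution in $Q$, there is a nonzero multiplier.*

**Proof.** (i) Otherwise $0\notin B+D$ by (3), and Lemma 3.2 gives $v\in D^*$ with $\langle a,v\rangle<0$ for all $a\in B$. By Corollary 3.3(ii), $f(v)<0$. Since $D$ contains $\partial g_j(0)$, $\pm c_k$ and $Q^*$, we also have $g(v)\le0$, $h(v)=0$ and $v\in Q^{**}\subset\operatorname{cl}\operatorname{cone}Q$. This is a contradiction.

(ii) The solutions of (5) form an open set that is invariant under multiplication by positive numbers and does not contain $0$. So (5) has no solution in $\operatorname{cl}\operatorname{cone}Q$ either.

Apply (i) with all the functions $f_i$, $g_j$, $s_kh_k$ in the role of $f$, and with no other inequalities or equations. The corresponding cone $D$ is $Q^*$, which is closed, and $\partial(s_kh_k)(0)=\{s_kc_k\}$. We obtain coefficients $(\lambda,\mu,\tau)\ge0$, not all zero, and (2) holds with $\nu_k=s_k\tau_k$. □

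Part (ii) is a theorem of Gordan type. Lemma 3.1 now extends it to equations, with no qualification.

**Theorem 3.6.** *If the system $f(v)<0$, $g(v)<0$, $h(v)=0$ has no solution in $Q$, there is a multiplier such that $(\lambda,\mu)\ne0$ or $\langle\nu,h(\cdot)\rangle$ is not identically zero on $Q$.*

**Proof.** We may assume that the restrictions of the $h_k$ to $Q$ are linearly independent. Indeed, keep a maximal independent subfamily; on $Q$ the other equations follow from those retained, and we give them the coefficient $\nu_k=0$.

The convex set $W=\{v\in Q:\ f(v)<0,\ g(v)<0\}$ contains no zero of $h$. By Lemma 3.1, some system (5) has no solution in $Q$, and Proposition 3.5(ii) gives a nonzero multiplier. If $(\lambda,\mu)=0$, then $\nu\ne0$, and by independence $\langle\nu,h(\cdot)\rangle$ is not identically zero on $Q$. □

We can now prove the generalized Motzkin theorem.

**Theorem 3.7.** *Consider the following propositions:*

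(a) *Condition (2) with $(\lambda,\mu)\ge0$ implies $\lambda=0$.*

(b) *Condition (4) with $(\lambda,\mu)\ge0$ implies $\lambda=0$.*

(c) *System (1) has a solution in $Q$.*

(d) $0\notin B+D$.

*Then*

(i) *(a), (b) and (d) are equivalent.*

(ii) *(c) implies (b).*

(iii) *All four are equivalent under any one of the following hypotheses:*

- (H1) *$D$ and $\operatorname{cone}Q$ are closed.*
- (H2) *There is $w\in\operatorname{ri}Q$ with $g(w)<0$ and $h(w)=0$.*
- (H3) *$m=0$ and $0\in\operatorname{ri}h(Q)$.*

**Proof.** (i) This is Lemma 3.4 together with (3).

(ii) If $v$ solves (1), $(\lambda,\mu)\ge0$ and $\lambda\ne0$, then $L(v)<0$.

(iii) Suppose that (c) fails. We must find a multiplier with $\lambda\ne0$.

Under (H1), homogeneity shows that (1) has no solution in $\operatorname{cone}Q=\operatorname{cl}\operatorname{cone}Q$, so Proposition 3.5(i) applies.

Under (H2) or (H3), take the multiplier of Theorem 3.6 and suppose that $\lambda=0$. Under (H2), the inequality $0\le L(w)=\langle\mu,g(w)\rangle$ gives $\mu=0$; under (H3) there is no $\mu$. Thus $\langle\nu,h(\cdot)\rangle=L\ge0$ on $Q$. Apply $(*)$ to this function on $Q$ at $w$ in the first case, and to $\langle\nu,\cdot\rangle$ on $h(Q)$ at $0$ in the second. In both cases $\langle\nu,h(\cdot)\rangle$ vanishes on $Q$, contrary to the choice of the multiplier. □

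The cases (H1), (H2) and (H3) are Theorems 3.13, 3.12 and 3.5 of [5], respectively. The following example illustrates the choice of signs and shows that some hypothesis is needed in (iii).

**Example 3.8.** Let $Q=\{x\in\mathbb{R}^2:\ x_1\ge x_2^2\}$, $f(x)=x_2$, $h(x)=x_1$ and $m=0$. The only zero of $h$ in $Q$ is the origin, so (c) fails. System (5) has no solution in $Q$ for $s=1$, and $(\lambda,\nu)=(0,1)$ is a corresponding multiplier. Since $Q^*=\{(t,0):\ t\le0\}$, every multiplier has $\lambda=0$, so (a) holds. Here $D=\mathbb{R}\times\{0\}$ is closed, but $\operatorname{cone}Q$ is not.

We turn to regular systems. Conditions (a) to (f) below are those of [5, Theorem 3.9]. We add condition (s), which shortens the proof.

**Theorem 3.9.** *Let $m=0$, and let $\operatorname{aff}Q=\{x:\ \langle d_j,x\rangle=0,\ j=1,\dots,l\}$ with $d_1,\dots,d_l$ linearly independent. The following propositions are equivalent:*

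(a) *Condition (2) with $\lambda\ge0$ implies $(\lambda,\nu)=0$.*

(b) *Condition (4) with $\lambda\ge0$ implies $(\lambda,\nu)=0$.*

(c) *(c1) $c_1,\dots,c_r,d_1,\dots,d_l$ are linearly independent, and (c2) there is $v\in\operatorname{ri}Q$ with $f(v)<0$ and $h(v)=0$.*

(d) *(d1) $c_1,\dots,c_r$ are linearly independent, (d2) $\operatorname{lin}\{c_1,\dots,c_r\}\cap N(Q,0)=\{0\}$, and (d3) $0\notin B+D$.*

(e) $0\in\operatorname{int}\,[(f\times h)(Q)+\mathbb{R}^p_+\times\{0_r\}]$.

(f) $(f\times h)(\operatorname{cone}Q)+\mathbb{R}^p_+\times\{0_r\}=\mathbb{R}^p\times\mathbb{R}^r$.

(s) *For every $s\in\{-1,1\}^r$, system (5) has a solution $v_s\in Q$.*

**Proof.** (a) ⇔ (b) is Lemma 3.4, and (a) ⇒ (s) is Proposition 3.5(ii).

(a) ⇔ (d). By (3), (d3) says that no multiplier has $\lambda\ne0$. Together, (d1) and (d2) say that $-\sum\nu_kc_k\in N(Q,0)$ only for $\nu=0$, that is, no nonzero multiplier has $\lambda=0$.

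(s) ⇒ (e). For $(x,y)\in\mathbb{R}^p\times\mathbb{R}^r$ near $0$, the finitely many inequalities $f(v_s)<x$ and $s_k(h_k(v_s)-y_k)<0$ all hold. Apply Lemma 3.1 to the functions $h_k-y_k$ on $\{v\in Q:\ f(v)<x\}$. It gives $v\in Q$ with $f(v)<x$ and $h(v)=y$, so $(x,y)$ belongs to the set in brackets in (e).

(e) ⇒ (f). The left side of (f) is a cone containing that set.

(f) ⇒ (b). If (4) holds with $\lambda\ge0$, the linear function $\langle(\lambda,\nu),\cdot\rangle$ is nonnegative on the left side of (f), which is the whole space. Hence $(\lambda,\nu)=0$.

It remains to include (c). The function $\langle\nu,h(\cdot)\rangle$ vanishes on $Q$ exactly when $\sum\nu_kc_k\in\operatorname{lin}\{d_1,\dots,d_l\}$. So (c1) says that it vanishes on $Q$ only for $\nu=0$.

(b) ⇒ (c). Condition (c1) follows from (b) with $\lambda=0$. We know that (s) holds, and by density and continuity each $v_s$ can be taken in $\operatorname{ri}Q$. Lemma 3.1 on $\{v\in\operatorname{ri}Q:\ f(v)<0\}$ then gives (c2).

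(c) ⇒ (b). Evaluating (4) at the point $v$ of (c2) gives $\lambda=0$. By $(*)$, $\langle\nu,h(\cdot)\rangle$ vanishes on $Q$, and (c1) gives $\nu=0$. □

## 4. Optimality conditions

We now let $f:\mathbb{R}^n\to\mathbb{R}^p$, $g:\mathbb{R}^n\to\mathbb{R}^m$ and $h:\mathbb{R}^n\to\mathbb{R}^r$ be the data of a program, and let $Q\subset\mathbb{R}^n$ be arbitrary. Consider
$$\text{(P)}\qquad\operatorname{Min}\{f(x):\ x\in S\cap Q\},\qquad S=\{x:\ g(x)\le0,\ h(x)=0\}.$$
A point $x_0\in S\cap Q$ is a local weak Pareto minimum if no $x\in S\cap Q$ near $x_0$ satisfies $f(x)<f(x_0)$. Put $J_0=\{j:\ g_j(x_0)=0\}$ and, when the derivatives exist,
$$C(S)=\{v:\ Dg_j(x_0,v)\le0\ \ \forall j\in J_0,\ \ Dh(x_0,v)=0\}.$$

**Theorem 4.1.** *Let $x_0$ be a local weak Pareto minimum of (P), and suppose the following:*

(a) *$T(Q,x_0)$ is convex.*

(b) *The functions $f_i$ and $g_j$, $j\in J_0$, are Dini differentiable at $x_0$ with convex derivatives, and $h$ is Dini differentiable at $x_0$ with $Dh_k(x_0,\cdot)=\langle c_k,\cdot\rangle$.*

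(c) *One of these conditions holds:*

- (A) *$f$ is Hadamard differentiable at $x_0$, and $C(S)\cap T(Q,x_0)\subset T(S\cap Q,x_0)$.*
- (Z) *$C(S)\cap T(Q,x_0)\subset\operatorname{cl}Z_s(S\cap Q,x_0)$.*

*Then*

(i) *There is $(\lambda,\mu,\nu)\in\mathbb{R}^p_+\times\mathbb{R}^m_+\times\mathbb{R}^r$, not zero, such that $\mu_jg_j(x_0)=0$ for all $j$ and*
$$0\in\sum_{i=1}^p\lambda_i\partial_Df_i(x_0)+\sum_{j\in J_0}\mu_j\partial_Dg_j(x_0)+\sum_{k=1}^r\nu_kc_k+N(Q,x_0).$$

(ii) *If $\operatorname{lin}\{c_1,\dots,c_r\}+N(Q,x_0)$ is closed, one can take $(\lambda,\mu)\ne0$.*

(iii) *If $\operatorname{cone}\operatorname{co}\big(\bigcup_{j\in J_0}\partial_Dg_j(x_0)\big)+\operatorname{lin}\{c_1,\dots,c_r\}+N(Q,x_0)$ is closed, one can take $\lambda\ne0$.*

**Proof.** As in [5], we first check that no $v\in C(S)\cap T(Q,x_0)$ satisfies $Df(x_0,v)<0$. Suppose that $v$ does; then $v\ne0$.

Under (A), there are $x_q\in S\cap Q$ and $t_q>0$ with $x_q\to x_0$ and $t_q(x_q-x_0)\to v$. Then $t_q\to\infty$, and so
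$$t_q(f(x_q)-f(x_0))\to df(x_0,v)<0.$$
Under (Z), the continuity of $Df(x_0,\cdot)$ gives $u\in Z_s(S\cap Q,x_0)$ with $Df(x_0,u)<0$, and we take $x_q=x_0+t_qu\in S\cap Q$ with $t_q\to0^+$. In both cases $f(x_q)<f(x_0)$ for large $q$, which contradicts the minimality of $x_0$.

Therefore system (1), formed with $Df(x_0,\cdot)$, $Dg_j(x_0,\cdot)$ for $j\in J_0$, and $Dh(x_0,\cdot)$, has no solution in the closed convex cone $T(Q,x_0)$. The polar of this cone is $N(Q,x_0)$. We apply Section 3 to these data and set $\mu_j=0$ for $j\notin J_0$.

Part (i) follows from Theorem 3.6, and part (iii) from Proposition 3.5(i). Part (ii) follows from Proposition 3.5(i) when the inequalities $Dg_j(x_0,v)\le0$ are made strict and counted among those of $f$. □

With the extended Abadie qualification (A) this is Theorem 4.1 of [5]. With (Z), which follows from the extended Zangwill qualification, it contains Theorem 4.5 of [5].
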